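# Incriminating Spectra: Whether the power spectrum of a binary signal forces infinite memory is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power spectrum is often the only evidence available about a process, and the usual next step is to fit a finite-state generator to it. We show that, for binary signals and exact data, no algorithm can tell whether such a generator exists. We construct a one-parameter family of spectra, each a cosine polynomial of bounded degree plus Bragg peaks at fixed rational frequencies, and each produced by some ergodic $\pm1$ process. For an undecidable set of rational parameters, the spectrum is produced by a Markov chain of finite order. For every other parameter, every stationary $\pm1$ process with that spectrum has infinite past–future mutual information and no countable-state hidden Markov generator. Three further results follow. First, the least memory compatible with a binary spectrum, when finite, has no computable bound. Second, the same conclusions hold for diffraction patterns of close-packed crystals. Third, they hold for signals with many binary channels whose covariances all vanish beyond one time step. Exactness is essential: mixing in any amount of white noise makes each of our binary spectra realizable by a finite-state, possibly nonergodic, model. In the infinite-memory cases, the memory needed diverges as the noise is removed.

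## I. Introduction

Many experiments never record the signal they are designed to study. A diffractometer returns the power spectrum of a crystal's stacking sequence, and the sequence stays out of sight. One can then be sure only of what holds for every process with the measured spectrum. Riechers and Crutchfield [1] showed that a flat spectrum may conceal an arbitrarily elaborate generator. They also took up the opposite question, of the *least* generative structure that a spectrum implies. That question governs model building. How much memory must a generator have in order to reproduce the data, and is a finite amount always enough?

For signals known to be binary, we show that these questions have no algorithmic answer. The spectra we use have a simple closed form of the kind that finite-state generators produce. Some of them can nevertheless be realized only with infinite memory. Others are realized by finite-order Markov chains, and telling the two kinds apart is as hard as the halting problem. The proof puts the fraudulent white noise of Ref. [1] to work: pair correlations can compel every finite-memory generator to carry out a computation, while revealing nothing about its outcome.

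Section II reviews earlier work and states the main theorem. Section III describes the construction and derives the theorem from four propositions. Section IV treats close-packed crystals, multichannel signals, and inexact data. Section V concludes. The appendices prove the propositions.

## II. Memory in a Spectrum?

The passage from generator to spectrum is well understood. Hendricks and Teller treated Markovian layer stackings [2], and Ref. [1] gives a closed form for finite-state hidden Markov models (HMMs). For the reverse passage, $\epsilon$-machine spectral reconstruction [3] raises the Markov order until the model agrees with the diffraction data, and Ref. [1] proposes the number of spectral peaks as a lower bound on the number of states. Reconstruction cannot be unique. The Rudin–Shapiro sequence and a fair coin have the same spectrum, as do processes of every intermediate entropy rate [4, 5].

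The question of which autocorrelations a binary process can have goes back to McMillan [6]. The closest published undecidability results that we know concern the related problem of extending local marginals to translation-invariant measures [7, 8]. They require at least two dimensions. On the line, every consistent block distribution extends to a finite-order Markov chain [7]. Our problem is on the line, and all of our spectra are realizable. Only the memory of the realizations is in question.

### A. Correlation and Memory

A *binary process* is a stationary sequence $(X_t)_{t\in\mathbb Z}$ with values $\pm1$. Angle brackets denote expectations. The process *realizes* $\gamma$ if $\langle X_0X_\tau\rangle=\gamma(\tau)$ for all $\tau$. Specifying $\gamma$ is equivalent to specifying its Fourier transform, the power spectrum $P(\omega)$.

We consider *eventually periodic* autocorrelations:
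$$
\gamma(\tau+L)=\gamma(\tau)\qquad\text{for all }\tau\ge m. \tag{1}
$$
Their spectra consist of a cosine polynomial and Bragg peaks at multiples of $2\pi/L$. If arbitrary real outputs were allowed, every such spectrum would have a finite-state generator. By the Fejér–Riesz theorem, a finite moving average of coin flips supplies the polynomial, and an independent periodic signal supplies the peaks. The prescribed alphabet is therefore essential below.

We measure memory by the *excess entropy* [9],
$$
\mathbf E=\mathrm I(X_{<0};X_{\ge0}).
$$
A binary Markov chain of order $r$ has $\mathbf E\le r$, and an HMM with $n$ states has $\mathbf E\le\log_2 n$. Our HMMs are stationary but need not be irreducible. Countable-state HMMs can have infinite excess entropy [10], so excluding them is a separate assertion.

### B. Unavoidable Memory

**Theorem 1.** *There are an integer $L$, a family $(\gamma_\alpha)_{\alpha\in[0,1]}$, and a recursively enumerable but undecidable set $\mathcal H\subset[0,1]\cap\mathbb Q$ with the following properties. Each $\gamma_\alpha(\tau)$ is a polynomial in $\alpha$ of degree at most two with rational coefficients, and Eq. (1) holds with $m=2L$. Moreover:*

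1. *For every $\alpha$, some ergodic binary process realizes $\gamma_\alpha$.*
2. *If $\alpha\in\mathcal H$, an ergodic binary Markov chain of finite order realizes $\gamma_\alpha$.*
3. *If $\alpha\notin\mathcal H$, every binary process realizing $\gamma_\alpha$ has $\mathbf E=\infty$ and has no HMM generator with finitely or countably many states.*
4. *Let $\mathbf E_{\min}(\alpha)$ be the infimum of $\mathbf E$ over binary processes realizing $\gamma_\alpha$. No computable function $\mathbb Q\to\mathbb N$ bounds $\mathbf E_{\min}$ on $\mathcal H$.*

**Proof.** See Sec. III E.

The whole family is described by finitely many rational numbers. Their number is very large, and we make no attempt to reduce it. Because items 2 and 3 are so far apart, the undecidability does not depend on the choice of model class.

**Corollary 1.** *Let $\mathcal C$ be a class of binary processes that contains all ergodic finite-order Markov chains. Suppose that each member has finite excess entropy or a countable-state HMM generator. No algorithm decides, given a rational $\alpha\in[0,1]$, whether a member of $\mathcal C$ realizes $\gamma_\alpha$.*

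**Proof.** By Thm. 1, such a member exists exactly when $\alpha\in\mathcal H$. ∎

This covers Markov chains, finite $\epsilon$-machines, and finite HMMs. By item 4, the least order or number of states has no computable bound either.

## III. Hidden Computation

The construction has four stages. A machine with real registers has a periodic run exactly when $\alpha\in\mathcal H$. Its registers become the means of integer random variables, which form a random path in a finite graph. The graph's rules are then enforced by pair correlations among bits. Finally, the bits are sent through a single binary channel.

### A. An Affine Machine

We use Post's correspondence problem [11] in the following form.

> There is a fixed finite list of pairs $(u_i,v_i)$ of nonempty words over $\{1,2\}$ for which it is undecidable, given a word $r$, whether $r\,u_{i_1}\cdots u_{i_n}=v_{i_1}\cdots v_{i_n}$ for some $n\ge1$ and some indices.

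This is the standard reduction to the modified correspondence problem [12, Sec. 5.2], applied to a universal Turing machine. The input enters only through the starting pair, which is needed only once and has the form $(\#r,\#)$. Cancel the initial $\#$ and recode the letters by blocks of equal length.

As in Paterson's encoding [13], words act as affine maps. For a letter $c$ put $f_c(x)=(x+c)/3$, and extend to words by $f_{uv}=f_v\circ f_u$. These maps preserve $[0,1]$. The number $f_u(0)$ determines $u$, since its finite ternary expansion is $u$ reversed.

Let $\lambda(\alpha)$ be the least $n\ge1$ for which some indices satisfy
$$
f_{u_{i_1}\cdots u_{i_n}}(\alpha)=f_{v_{i_1}\cdots v_{i_n}}(0), \tag{2}
$$
with $\lambda(\alpha)=\infty$ if there are none. Define
$$
\mathcal H=\{\alpha\in[0,1]:\lambda(\alpha)<\infty\}.
$$
This is a recursively enumerable set of rationals. Taking $\alpha=f_r(0)$ shows that it is undecidable.

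The machine has four real registers. Each of its finitely many instructions imposes three equations on the present values $x$ and the next values $x'$:
$$
\begin{aligned}
\text{append}(i,\mu):&\quad x_1'=f_{u_i}(x_1),\quad x_2'=f_{v_i}(x_2),\quad x_3'=\mu x_3,\\
\text{restart}(i):&\quad x_1'=f_{u_i}(x_4),\quad x_2'=f_{v_i}(0),\quad x_1=x_2.
\end{aligned}
$$
Here $\mu\in\{2,\tfrac13\}$. The third register excludes unwanted periodic runs, a device taken from Kari [14]. After clearing denominators, write the equations of instruction $y$ as $\ell_{y,j}(x,x')=0$ for $j=1,2,3$. Each $\ell_{y,j}$ is a nonconstant affine form with integer coefficients.

An *$\alpha$-run* is a sequence $(y_n,x_n)_{n\in\mathbb Z}$ with
$$
\ell_{y_n,j}(x_n,x_{n+1})=0,\qquad x_{n,3}>0,\qquad x_{n,4}=\alpha
$$
for all $n$ and $j$. Let $\mathcal B=[0,1]^2\times[2,12]\times[0,1]$.

**Lemma 1.** *Let $\alpha\in[0,1]$.*

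*(i) If an $\alpha$-run has period $p$, then $\lambda(\alpha)\le p$.*

*(ii) If $\alpha\in\mathcal H$, there is an $\alpha$-run in $\mathcal B$ with period $\lambda(\alpha)$ and exactly one restart per period.*

*(iii) There is always a stationary ergodic random $\alpha$-run in $\mathcal B$.*

**Proof.** (i) No nonempty product of $2$'s and $\tfrac13$'s equals one, so a periodic run contains restarts. The instructions from one restart up to, but excluding, the next number at most $p$. The next restart's equation $x_1=x_2$ is Eq. (2) for their indices.

(ii) Take a shortest solution of Eq. (2). Restart with $i_1$, append $i_2,\dots,i_n$, and repeat. Set $x_3=2$ after each restart. At the other steps, double $x_3$ if $x_3<6$ and divide it by three otherwise.

(iii) Always append the first pair, holding $x_1,x_2$ at the fixed points of $f_{u_1},f_{v_1}$. Choose $\log x_3$ uniformly in $[\log2,\log12)$ and use the rule in (ii). This rule is an irrational rotation, by $\log2$ modulo $\log6$. ∎

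### B. Registers Stored as Means

Three devices turn runs into random paths whose second-order statistics depend only on $\alpha$.

*Dither.* Let $k$ be an integer nearest to the real number $x$, and put $t=x-k$. The *dither* of $x$ takes the values $k-1,k,k+1$ with probabilities
$$
\tfrac12\bigl(\tfrac12-t\bigr)^2,\qquad \tfrac34-t^2,\qquad \tfrac12\bigl(\tfrac12+t\bigr)^2 .
$$
Its mean is $x$ and its variance is $\tfrac14$, whatever $x$ may be. This is the triangular dither of quantization theory [15].

*Gains.* Let $\kappa_{y,j}\ge1$ be the sum of the squared coefficients of the variables in $\ell_{y,j}$, and let $\kappa\ge2$ be the largest of these sums. We choose a finite set $\mathcal G$ and nonzero integers $g_j(y,e)$ such that, for $e$ uniform in $\mathcal G$,
$$
\langle g_j(y,e)\rangle=0,\qquad
\langle g_j(y,e)\,g_{j'}(y,e)\rangle=\delta_{jj'}\,\kappa/\kappa_{y,j}. \tag{3}
$$
To do so, give $g_j$ the magnitude $\kappa$ with probability $(\kappa/\kappa_{y,j}-1)/(\kappa^2-1)$ and the magnitude $1$ otherwise, and attach three independent fair signs. These finitely many probabilities are rational, so one finite uniform space $\mathcal G$ suffices.

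*Clock.* Number the pairs $(y,e)$ from $1$ to $K$. A *digit* is one of these numbers multiplied by $\pm1$ or $\pm\mathrm i$. Its modulus names a pair $(y,e)$. Put
$$
a=2K+\mathrm i,\qquad z=a/\bar a .
$$
The Gaussian integers $a$ and $\bar a$ are coprime, since they differ by $2\mathrm i$ and have odd norm. Hence $z$ lies on the unit circle but is not a root of unity. A sequence of digits drives the recursion
$$
\bar a\,w_{n+1}=a\,w_n+d_n . \tag{4}
$$

Now define a finite directed graph $G$. Its vertices are the pairs $(N,M)$, where
$$
N\in\{-1,\dots,2\}^2\times\{1,\dots,13\}\times\{-1,\dots,2\}
$$
and $M$ is a Gaussian integer with real and imaginary parts in $\{-2,\dots,2\}$. For every digit $d$ there is an edge from each $(N,M)$ to each $(N',M')$. If $d$ names $(y,e)$, this edge carries the label
$$
U=(\operatorname{Re}h,\operatorname{Im}h,c_1,c_2,c_3,N_4)\in\mathbb Z^6,
$$
where
$$
h=\bar aM'-aM-d,\qquad c_j=g_j(y,e)\,\ell_{y,j}(N,N'). \tag{5}
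$$
In a path $(s_n)_{n\in\mathbb Z}$, the edge $s_n$ leads from $(N_n,M_n)$ to $(N_{n+1},M_{n+1})$.

**Definition 1.** An *$\alpha$-path* is a stationary random path in $G$ whose labels have mean $(0,0,0,0,0,\alpha)$ and the covariance function of the following model. In the model,
$$
h_n=\bar a\xi_{n+1}-a\xi_n,
$$
and $\operatorname{Re}\xi,\operatorname{Im}\xi,c_1,c_2,c_3,N_4-\alpha$ are mutually uncorrelated, centered white noises. Each $c_j$ has variance $\kappa/4$, and the others have variance $1/4$.

**Proposition 1.** *An ergodic $\alpha$-path exists for every $\alpha\in[0,1]$. If $\alpha\in\mathcal H$, it can be chosen to have finite Markov order.*

**Proof.** See App. A.

**Proposition 2.** *Every $\alpha$-path has a complex random variable $W$ that is almost surely a function of $(s_n)_{n<0}$, is almost surely a function of $(s_n)_{n\ge0}$, and has no atom of mass greater than $1/\lambda(\alpha)$. In particular, $W$ has no atoms if $\alpha\notin\mathcal H$.*

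**Proof.** See App. B.

The mechanism is as follows. The spectrum of $h$ vanishes at the frequency $\arg z$. Spectral nulls are tied to running Fourier sums, as Marcus and Siegel showed for finite-state codes at rational frequencies [16]. Here the null yields a solution of Eq. (4) that both past and future determine. It is common information in the sense of Gács and Körner [17].

If this solution has an atom, the arithmetic of $z$ forces the digits to be periodic on that atom. The checks $c_j$ have no Bragg peaks, so they have mean zero at each phase of the period. The means of $N_n$ at those phases then form a periodic run.

### C. Enforcing Rules in Secret

A spectrum can enforce an affine identity by making its mean square vanish. We need to enforce the nonlinear rules of $G$, and to do so without disclosing statistics such as the frequency of restarts. We use secret sharing with pairwise consistency checks, an idea from zero-knowledge proofs [18].

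**Proposition 3.** *There are an even integer $F\ge4$, a randomized encoding of paths as sequences of frames in $\{0,1\}^F$, and a decoding map from frames to edges, with these properties.*

*(i) Encoding preserves stationarity, ergodicity, and finiteness of Markov order.*

*(ii) For fixed $\alpha$, all encoded $\alpha$-paths have the same first and second moments. These moments are rational polynomials in $\alpha$ of degree at most two. Bits two or more frames apart are uncorrelated.*

*(iii) Every stationary frame process with those moments decodes, frame by frame, to an $\alpha$-path.*

**Proof.** See App. C.

Call a stationary frame process with those moments an *$\alpha$-frame process*.

### D. A Single Binary Channel

The last stage records each bit in the position of a sign change. A real autocorrelation cannot distinguish the two directions of time, so decoding must allow for both.

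**Proposition 4.** *There are an integer $L$ and an encoding of stationary frame processes as binary processes, with these properties.*

*(i) Encoding preserves ergodicity and finiteness of Markov order.*

*(ii) For fixed $\alpha$, all encoded $\alpha$-frame processes have the same autocorrelation $\gamma_\alpha$. It has the polynomial and eventually periodic form stated in Thm. 1.*

*(iii) Every binary process $X$ realizing $\gamma_\alpha$ almost surely changes sign with bounded gaps. It determines an $\alpha$-frame process and an orientation that can be read from any half-line of $X$. In the forward orientation, $X_{<L}$ determines the frames $n<0$ and $X_{\ge-L}$ determines the frames $n\ge0$. In the backward orientation, the two half-lines exchange roles.*

**Proof.** See App. D.

### E. From Common Information to Memory

**Lemma 2.** *Let $X$ be stationary on a finite alphabet $\mathcal A$, and let $R\ge0$ be an integer. Suppose a complex random variable $W$ is almost surely a function of $X_{<R}$ and also of $X_{\ge-R}$. If no atom of $W$ has mass greater than $1/\lambda$, where $1\le\lambda\le\infty$, then*
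$$
\mathbf E\ge\log_2\lambda-2R\log_2|\mathcal A| .
$$
*If $\lambda=\infty$, then $X$ has no HMM generator with finitely or countably many states.*

**Proof.** For any $\varepsilon>0$, partition the range of $W$ into finitely many sets of probability at most $1/\lambda+\varepsilon$. Both half-lines determine which set occurs. Therefore
$$
-\log_2(1/\lambda+\varepsilon)\le \mathrm I(X_{<R};X_{\ge-R})\le\mathbf E+2R\log_2|\mathcal A| .
$$
Letting $\varepsilon\to0$ gives the bound.

Given a countable-state generator, condition on its state at time $-R$ and on the word $X_{-R}\cdots X_{R-1}$. Then $X_{<-R}$ and $X_{\ge-R}$ are independent and each determines $W$, so $W$ is constant. There are only countably many such conditions, so $W$ has an atom. ∎

**Proof of Theorem 1.** Encode the paths of Prop. 1 using Props. 3 and 4. This gives the family $\gamma_\alpha$ and items 1 and 2.

Now let $X$ be any binary process realizing $\gamma_\alpha$. Propositions 4(iii) and 3(iii) decode it into an $\alpha$-path. The variable $W$ of Prop. 2 is a function of $X_{<L}$ and also of $X_{\ge-L}$, since each half-line reveals the orientation and one half of the path. Lemma 2 gives item 3 and the bound
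$$
\mathbf E_{\min}(\alpha)\ge\log_2\lambda(\alpha)-2L. \tag{6}
$$
A computable bound for $\mathbf E_{\min}$ on $\mathcal H$ would thus bound $\lambda$ on $\mathcal H$. A finite search through Eq. (2) would then decide $\mathcal H$. This proves item 4. ∎

## IV. Hidden Physical Memory

### A. Close-Packed Crystals

A close-packed stacking is a sequence of layers $A,B,C$ in which neighbors differ. After dividing out the single-layer intensity, its diffraction pattern is the power spectrum of a process $Z_t\in\{1,\zeta,\zeta^2\}$, where $\zeta=e^{2\pi\mathrm i/3}$ [1]. Define
$$
\Gamma_\alpha(2n+1)=-\tfrac12,\qquad \Gamma_\alpha(2n)=\tfrac58+\tfrac38\gamma_\alpha(n). \tag{7}
$$

**Corollary 2.** *Items 1–4 of Thm. 1 hold for stationary close-packed stackings with $\langle\overline{Z_0}Z_\tau\rangle=\Gamma_\alpha(\tau)$.*

**Proof.** We use the layer arrangement of the degenerate diffraction examples in Ref. [1]. Put $A$ on every other layer, with a uniformly random parity, and put $\zeta^{X_n}$ on the layers between. Since $\zeta^{X_n}=-\tfrac12+\tfrac{\sqrt3}{2}\mathrm iX_n$, a realization $X$ of $\gamma_\alpha$ gives Eq. (7). Ergodicity and finite Markov order are preserved. This proves items 1 and 2.

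Conversely, $\operatorname{Re}(\overline{Z_0}Z_\tau)$ equals $1$ for equal layers and $-\tfrac12$ for different layers. Equation (7) therefore forces all layers at odd separation to differ. The two sublattices use disjoint sets of letters, so one of them has a constant value $Z_*$. If both are constant, select one by a fair coin.

Write the other sublattice as $Z_*\zeta^{X_n}$, with $X_n$ at site $2n$ or $2n+1$. Then $X$ is stationary, and averaging over the two sublattices gives
$$
\Gamma_\alpha(2n)=\tfrac12+\tfrac12\langle\zeta^{X_n-X_0}\rangle=\tfrac58+\tfrac38\langle X_0X_n\rangle .
$$
So $X$ realizes $\gamma_\alpha$. By Prop. 4 it is nonconstant on every half-line, and hence any half-line of $Z$ reveals the constant sublattice. Thus $W$ is a function of $Z_{<2L}$ and also of $Z_{\ge-2L}$. Lemma 2 gives items 3 and 4 as before. ∎

Consequently, no algorithm can tell whether a search through stacking models of increasing Markov order will ever fit a given pattern exactly.

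### B. Short Correlation Times

The Bragg peaks of $\gamma_\alpha$ come from the last encoding. With several channels they are not needed.

**Corollary 3.** *Items 1–4 of Thm. 1 hold for stationary processes on $\{0,1\}^F$ with the first and second moments of Prop. 3(ii). All auto- and cross-covariances of these processes vanish at lags of two or more.*

**Proof.** Apply Props. 1–3 and Lemma 2 with $R=0$. ∎

Thus correlations that last a single time step can force infinite memory.

### C. What Survives Finite Precision?

When $\alpha\notin\mathcal H$, increasingly accurate fits require increasingly large models.

**Corollary 4.** *Let $\alpha\notin\mathcal H$. If the autocorrelations of a sequence of binary processes converge pointwise to $\gamma_\alpha$, then their excess entropies tend to infinity.*

**Proof.** Excess entropy is the supremum of the mutual informations between adjacent finite blocks. It is therefore lower semicontinuous under weak convergence. By compactness, a subsequence with bounded excess entropy would have a stationary limit point that realizes $\gamma_\alpha$ with finite excess entropy. This contradicts Thm. 1. ∎

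At any fixed tolerance, though, a finite model exists.

**Proposition 5.** *If a binary process has an eventually periodic autocorrelation and spectrum $P$, then for every $0<\varepsilon<1$ some finite-state binary HMM, possibly reducible, has spectrum $(1-\varepsilon)P+\varepsilon$.*

**Proof.** See App. E.

What cannot be decided is whether the required memory stays bounded as the tolerance shrinks.

## V. Conclusion

The least generative structure implied by an exact binary power spectrum is uncomputable. This is so on the line, within one polynomial family of spectra of fixed degree, and even when a realization is known to exist. The two cases that cannot be distinguished are finite Markov order and unavoidable infinite excess entropy. In particular, the degree of a spectrum and its number of peaks place no upper limit on the memory needed to produce it.

Two questions remain. We do not know whether the Bragg peaks can be removed while keeping a single binary channel. Our argument also leaves open whether one can decide if a rational, eventually periodic sequence on $\mathbb Z$ is the autocorrelation of any binary process at all.

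## Appendix A: Proof of Proposition 1

Call a stationary sequence $(y_n,x_n,e_n,d_n,w_n)$ a *script* if:

- $(y_n,x_n)$ is an $\alpha$-run in $\mathcal B$;
- given $(y_n,y_{n+1})$, the pair $(e_n,e_{n+1})$ is uniform on $\mathcal G^2$;
- $d_n$ names $(y_n,e_n)$, Eq. (4) holds, and $|w_n|<1$.

### 1. From scripts to paths

Obtain $N_n$ and $M_n$ by independently dithering every real coordinate of $x_n$ and $w_n$. The results lie in the vertex set of $G$. Together with the digits they form a stationary path, which is ergodic if the script is.

Given the script, the dither errors are independent, with mean zero and variance $\tfrac14$. Put $\xi_n=M_n-w_n$. Equations (4) and (5) give $h_n=\bar a\xi_{n+1}-a\xi_n$. The other labels involve only the errors in $N$, so they are uncorrelated with $h$. The sequence $N_{n,4}-\alpha$ is white with variance $\tfrac14$.

Since the run satisfies its equations, $c_{n,j}$ is $g_j(y_n,e_n)$ times the linear part of $\ell_{y_n,j}$ applied to the errors at times $n$ and $n+1$. Its conditional mean is zero. Its conditional variance is $g_j^2\kappa_{y_n,j}/4$, which averages to $\kappa/4$ by Eq. (3).

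Checks two or more steps apart share no errors. For any other two distinct checks, the conditional covariance is the product of their gains and a number determined by their instructions. It averages to zero by Eq. (3) and the uniformity of $(e_n,e_{n+1})$. The conditional covariance of a check with any $N_{n',4}$ is its gain times a number determined by its instruction, and this too averages to zero. Hence the path is an $\alpha$-path.

### 2. Keeping the clock bounded

Put $\rho=K/|a|<\tfrac12$. Equation (4) reads $w_{n+1}=zw_n+d_n/\bar a$. Among the four digits naming $(y_n,e_n)$, choose one for which $d_n/\bar a$ makes an angle of at most $\pi/4$ with $-zw_n$, choosing arbitrarily if $w_n=0$. This is the greedy rule of sigma–delta modulation. With $r=|d_n|/|a|\le\rho$, it gives
$$
|w_{n+1}|^2\le|w_n|^2+r^2-\sqrt2\,r|w_n|\le\max(|w_n|,r)^2 .
$$
Starting from $w_0=0$, we can therefore keep $|w_n|\le\rho$ along any sequence $(y_n,e_n)_{n\ge0}$.

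### 3. An ergodic script for every parameter

Take the ergodic run of Lemma 1(iii) and independent uniform variables $e_n$. Their joint law is ergodic. Apply the greedy rule from time zero, average the resulting law over time shifts, and take a weak limit point.

The constraints on the variables, including $|w_n|\le\rho$, define a compact set. The limit therefore extends to a two-sided script, with the original law for $(y,x,e)$. Almost every ergodic component has this same marginal, because the marginal is ergodic. Any such component is an ergodic script.

### 4. A periodic script for $\alpha\in\mathcal H$

Take the run of Lemma 1(ii), with period $\lambda$. Consider the directed graph on $\mathbb Z_\lambda\times\mathcal G$ with all edges $(n,e)\to(n+1,e')$. An Euler circuit gives a sequence $(e_n)$ of period $p_0=\lambda|\mathcal G|^2$ in which each triple $(n\bmod\lambda,e_n,e_{n+1})$ occurs once per period.

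Since $z^{p_0}\ne1$, some multiple $p$ of $p_0$ has $|1-z^p|\ge1$. Apply the greedy rule for $p$ steps from $w_0=0$, and then replace $w_n$ by
$$
w_n+\frac{z^n w_p}{1-z^p}.
$$
The new values satisfy Eq. (4), agree at $n=0$ and $n=p$, and have modulus at most $2\rho<1$. Repeating this block and shifting it uniformly gives an ergodic script.

Any $p$ consecutive digits determine this entire script. They give all digits by periodicity, and hence all $(y_n,e_n)$. The restarts locate the run within its cycle, which gives $x_n$. Finally, Eq. (4) has only one $p$-periodic solution, since $z^p\ne1$. Each new edge adds only fresh dither, so the resulting path has Markov order at most $p$. ∎

## Appendix B: Proof of Proposition 2

### 1. A variable shared by past and future

In the model of Def. 1, two sums telescope:
$$
\frac1{\bar a}\sum_{j=1}^{k}z^{j-1}h_{-j}=\xi_0-z^k\xi_{-k},\qquad
-\frac1{\bar a}\sum_{j=0}^{k-1}z^{-j-1}h_j=\xi_0-z^{-k}\xi_k .
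$$
Average each identity over $k=1,\dots,n$. The last terms then have mean square $1/(2n)$. So both averaged left sides converge in $L^2$ to $\xi_0$.

The convergence of these averages, the equality of their limits, and the relation $h_n=\bar a\xi_{n+1}-a\xi_n$ between shifted limits depend only on the second moments of $h$. They therefore hold for every $\alpha$-path. Define $\xi_n$ for the given path by these limits, and set
$$
w_n=M_n-\xi_n,\qquad W=w_0 .
$$
The sequence $(w_n)$ is jointly stationary with the path, and by Eq. (5) it satisfies Eq. (4). The value $M_0$ can be read from either $s_{-1}$ or $s_0$. Hence each half of the path determines $W$.

### 2. Atoms force periodicity

Suppose that $A=\{w_0=w_*\}$ has positive probability. Call a nonempty word of digits a *loop* if Eq. (4) carries $w_*$ back to $w_*$ along it.

Two loops of equal length coincide. Otherwise their difference gives a nonzero polynomial over $\mathbb Z[\mathrm i]$ that vanishes at $z=a/\bar a$:
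$$
\sum_{j=0}^{n-1}(d_j-d_j')\,z^{\,n-1-j}=0 .
$$
Since $a$ and $\bar a$ are coprime, $\bar a$ must divide its leading nonzero coefficient. That is impossible, because $|d_j-d_j'|\le2K<|a|$.

By Poincaré recurrence, almost surely on $A$ the sequence $d_0d_1\cdots$ begins with a loop. Let $\beta$ be the shortest loop and $p$ its length. For any loop $\beta'$, the words $\beta\beta'$ and $\beta'\beta$ are loops of equal length. They coincide, so $\beta'$ begins with $\beta$.

Thus, almost surely on $A$, the first $p$ digits spell $\beta$ and $w_p=w_*$. By stationarity, $A$ is invariant under the $p$-step shift, up to null sets. On $A$ the digits, and hence the pairs $(y_n,e_n)$, form one deterministic $p$-periodic sequence. The events $\{w_n=w_*\}$ for $0\le n<p$ are almost surely disjoint, since no shorter loop exists. Hence
$$
\Pr(A)\le1/p . \tag{B1}
$$

### 3. Periodicity forces a run

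Put $x_n=\langle N_n\mid A\rangle$. This sequence has period $p$, and $x_{n,3}\ge1$.

Let $V_n$ be any one of the centered white noises $c_{n,j}$ or $N_{n,4}-\alpha$. The invariance of $A$ gives
$$
\langle V_n\mathbf 1_A\rangle=\Bigl\langle\mathbf 1_A\,\frac1k\sum_{r=0}^{k-1}V_{n+rp}\Bigr\rangle .
$$
The right side is $O(k^{-1/2})$ by whiteness and the Cauchy–Schwarz inequality. So $\langle V_n\mid A\rangle=0$. Since $\ell_{y,j}$ is affine and $(y_n,e_n)$ is constant on $A$, we obtain
$$
x_{n,4}=\alpha,\qquad g_j(y_n,e_n)\,\ell_{y_n,j}(x_n,x_{n+1})=0 .
$$
The gains are nonzero, so $(y_n,x_n)$ is an $\alpha$-run of period $p$. Lemma 1(i) gives $\lambda(\alpha)\le p$, and Eq. (B1) gives $\Pr(A)\le1/\lambda(\alpha)$. ∎

## Appendix C: Proof of Proposition 3

Choose an odd prime $q$ that exceeds the number of edges of $G$, the number of vertices, and twice the absolute value of every label component. Fix a surjection from $\mathbb F_q$ onto the edges, and one preimage for each edge. Number the vertices by distinct residues. The initial vertex, the final vertex, and the label components $U_1,\dots,U_6$ then become functions $\mathbb F_q\to\mathbb F_q$.

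### 1. Encoding

Independently at each step $n$, draw $2q-1$ *shares* uniformly from $\mathbb F_q$, subject to their sum being the chosen preimage of $s_n$. For each set $I$ of $q-1$ share indices and each $\beta\in\mathbb F_q^I$, let $B_n(I,\beta)$ be the indicator that the shares in $I$ equal $\beta$.

Every function $\varphi:\mathbb F_q\to\mathbb F_q$ is a polynomial of degree at most $q-1$. Substitute the sum of the shares and expand. Each monomial involves at most $q-1$ shares, so modulo $q$ it is a linear combination of the indicators for one set $I$. There is thus an integer linear form $T_\varphi$ such that, for every share vector,
$$
T_\varphi(B)\equiv\varphi(\text{sum of the shares})\pmod q. \tag{C1}
$$
It follows that the equations
$$
qC_{n,0}=T_{\rm final}(B_{n-1})-T_{\rm initial}(B_n),\qquad
qC_{n,j}=T_{U_j}(B_n)-U_{n,j} \tag{C2}
$$
define bounded integers $C_{n,0},\dots,C_{n,6}$.

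The *variables* of step $n$ are the entries of $B_n$, $U_n$, and $C_n$. Assign each a fixed integer range $\{v,\dots,v+r\}$, with $r\ge1$, that contains all its possible values. Use $\{0,1\}$ for the indicators and $\{-(q-1)/2,\dots,(q-1)/2\}$ for the labels.

Write each variable $V$ as a block of $r$ bits with $V-v$ ones, placed uniformly at random and independently for different variables. Frame $n$ is the concatenation of these blocks, padded with zeros to an even length $F\ge4$.

To decode a frame, recover its variables by counting ones. If the indicators belong to a share vector, return the edge named by its sum. Otherwise return a fixed edge.

The encoding is a sliding function of the path and of independent, identically distributed randomness. It therefore preserves stationarity and ergodicity. An encoded frame reveals its edge and shares, and the next frame depends only on those shares, the next edge, and fresh randomness. So finite Markov order is preserved. This proves (i).

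### 2. Moments

Any $2q-2$ shares of one step are jointly uniform and independent of the path. Two indicators from one step involve at most that many shares, so their joint law is fixed. Two indicators from different steps are independent, and each indicator is independent of the labels.

By Eq. (C2), the first and second moments of all variables are therefore rational affine functions of the first and second moments of the labels. For an $\alpha$-path, the latter are rational polynomials in $\alpha$ of degree at most two. Variables two or more steps apart are uncorrelated, because this holds for the labels and $C_{n,0}$ involves only steps $n-1$ and $n$.

Given the variables, one bit in the block of $V$ has mean $(V-v)/r$. The product of two distinct bits in that block has mean
$$
\frac{(V-v)(V-v-1)}{r(r-1)} .
$$
Different blocks are conditionally independent. This proves (ii).

### 3. Decoding an arbitrary process

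Take any stationary frame process with these moments. Its variables are affine functions of its bits, so they have the same first and second moments as for an encoded $\alpha$-path, which exists by Prop. 1. Every affine identity satisfied by the encoded variables has mean square zero. It therefore holds almost surely for the given process.

This applies to Eq. (C2) and to the identities
$$
\sum_\beta B_n(I,\beta)=1,\qquad
\sum_{\beta:\,\beta_i=u}B_n(I,\beta)=\sum_{\beta:\,\beta_i=u}B_n(I',\beta),
$$
where $i\in I\cap I'$ and $u\in\mathbb F_q$. They say that each $I$ selects one assignment, and that these assignments agree on overlaps. So the indicators belong to a single share vector.

By Eqs. (C1) and (C2), consecutive decoded edges join up. Also, $U_{n,j}$ is congruent modulo $q$ to the $j$th label component of the decoded edge. Both numbers have absolute value less than $q/2$, so they are equal. The decoded edges thus form a stationary path with the label moments of Def. 1. This proves (iii). ∎

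## Appendix D: Proof of Proposition 4

### 1. Encoding

Read the frames bit by bit, with a uniformly random starting phase. Record each bit as a *letter* $b_j\in\mathbb Z_F\times\{0,1\}$, consisting of its *channel* (its place in the frame) and its value. The letter process is stationary. Its pair distributions determine, and are rational affine functions of, the first and second moments of the frames.

Assign distinct powers of four $\pi(b)$ to the $2F$ letters. A sum of at most three such numbers determines the multiset of letters, by its base-four expansion. In particular, a nonzero difference $\pi(b')-\pi(b)$ determines $(b,b')$. Put
$$
J=\max_b\pi(b),\qquad\Lambda=4J,\qquad L=F\Lambda .
$$

A *wall* is a site $t$ with $X_t\ne X_{t-1}$. With an independent $\theta$ uniform in $\{0,\dots,\Lambda-1\}$, place walls at
$$
\theta+j\Lambda+\pi(b_j).
$$
Let $X$ equal $+1$ after walls of even channel and $-1$ after walls of odd channel. This process is stationary, and it is ergodic if the frame process is.

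The past of $X$ carries exactly three kinds of information: the grid $\theta+\Lambda\mathbb Z$, the letters whose walls have appeared, and the fact that the next wall has not yet appeared. Two consecutive walls reveal the grid and their letters. A window of bounded length therefore reveals the grid, the last fact, and any fixed number of recent letters. Hence finite Markov order is preserved. This proves (i).

### 2. The autocorrelation

For any binary process with autocorrelation $\gamma$, the signed walls $Y_t=(X_t-X_{t-1})/2$ satisfy
$$
\Delta(\tau):=\langle Y_0Y_\tau\rangle=\tfrac14\bigl[2\gamma(\tau)-\gamma(\tau-1)-\gamma(\tau+1)\bigr]. \tag{D1}
$$
Let $Q_n$ be the law of $\pi(b_n)-\pi(b_0)$ for an $\alpha$-frame process. It is supported in $[-J,J]$. The signs of successive walls alternate, so the encoded process has $\Delta(0)=1/\Lambda$ and
$$
\Lambda\Delta(\tau)=\sum_{n\ge1}(-1)^nQ_n(\tau-n\Lambda),\qquad\tau\ge1. \tag{D2}
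$$
Together with $\gamma(0)=1$ and $\gamma(-1)=\gamma(1)$, these equations determine $\gamma_\alpha$ recursively. Each value is a rational polynomial in $\alpha$ of degree at most two.

Uncorrelated bits are independent, so $Q_{n+F}=Q_n$ for $n\ge2F$. Since $F$ is even, $\Delta(\tau+L)=\Delta(\tau)$ for $\tau\ge2L$. On this range, Eq. (D1) makes $\gamma_\alpha(\tau+L)-\gamma_\alpha(\tau)$ affine in $\tau$. It must vanish because $\gamma_\alpha$ is bounded. This proves (ii).

### 3. Recovering the spacings

Now let $X$ be any binary process realizing $\gamma_\alpha$. A wall occurs at the origin with probability $1/\Lambda$. Write $\Pr^0$ for probability conditioned on this event, and list the walls as
$$
\cdots<t_{-1}<t_0=0<t_1<\cdots .
$$
By the recurrence theorems of Poincaré and Kac, the list is infinite in both directions, its gaps are stationary, and their mean is $\Lambda\Pr(X\text{ has a wall})$. Alternation of signs and Eq. (D2) give
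$$
\sum_{n\ge1}(-1)^n\Pr\nolimits^0(t_n=\tau)=\sum_{n\ge1}(-1)^nQ_n(\tau-n\Lambda). \tag{D3}
$$

We show by induction that $t_n-n\Lambda$ has law $Q_n$. Assume this for all smaller indices, and cancel their terms in Eq. (D3). At the least $\tau$ in the support of $t_n$, only the $n$th term contributes on the left. The right side must then be nonzero, so $t_n\ge n\Lambda-J$ almost surely.

For $n=1$, this shows that every gap is at least $\Lambda-J$. Hence, for the current $n$,
$$
t_{n+1}\ge(n+1)\Lambda-2J>n\Lambda+J .
$$
For $\tau\le n\Lambda+J$, only the $n$th term remains on either side. This range carries all the mass of $Q_n$, which completes the induction.

Since $Q_1$ has mean zero, the mean gap is $\Lambda$. So $X$ has walls almost surely, and its gaps are bounded.

### 4. Recovering the letters

Each *step* $t_{j+1}-t_j-\Lambda$ lies in the support of $Q_1$. It equals $\pi(b')-\pi(b)$ for a unique pair, written $b\to b'$, in which the channel advances by one. Any sum of consecutive steps lies in the support of some $Q_n$, so it is also a difference of two values of $\pi$.

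We use the following consequence of the base-four expansion:

> If $\pi(b')+\pi(c')-\pi(b)-\pi(c)$ is a difference of two values of $\pi$, then $\{b',c'\}$ meets $\{b,c\}$.

For consecutive steps $b\to b'$ and $c\to c'$, it follows that $b'=c$ (a *forward* link) or $c'=b$ (a *backward* link). These cases exclude each other because $F\ge4$.

Adjacent links have the same type. Otherwise three consecutive steps would have one of these forms:

| Steps | Sum | Channels of positive terms | Channels of negative terms |
|---|---|---|---|
| $b\to b',\ b'\to c,\ c'\to b'$ | $\pi(b')+\pi(c)-\pi(b)-\pi(c')$ | $k+1,\ k+2$ | $k,\ k$ |
| $b\to b',\ c\to b,\ b\to c'$ | $\pi(b')+\pi(c')-\pi(b)-\pi(c)$ | $k+1,\ k+1$ | $k,\ k-1$ |

Here $k$ is the channel of $b$. In both cases the positive and negative letters are disjoint, a contradiction. So almost every realization is entirely forward or entirely backward, and any half-line reveals which.

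On the backward event, replace $X_t$ by $X_{-1-t}$. This reverses the order of the steps and makes every link forward. The event is shift invariant, so the resulting process $\widetilde X$ is stationary and still realizes $\gamma_\alpha$. The preceding results apply to it.

For $\widetilde X$, let $b_j$ be the initial letter of step $j$. Then
$$
t_n-t_0=n\Lambda+\pi(b_n)-\pi(b_0),
$$
and so, for $b\ne b'$,
$$
\Pr\nolimits^0(b_0=b,\ b_n=b')=Q_n\bigl(\pi(b')-\pi(b)\bigr).
$$
These are the prescribed pair probabilities. Since $b_0\ne b_1$, the case $n=1$ gives the prescribed one-letter law. The probabilities with $b=b'$ then follow by subtraction.

### 5. Recovering the frames

The points $t_j-\pi(b_j)$ of channel zero form an arithmetic progression of spacing $L$. Under the unconditioned law of $\widetilde X$, let $\Theta\in\{0,\dots,L-1\}$ be its first nonnegative point, and start frame $0$ there.

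Shifting $\widetilde X$ by $L$ shifts the frames by one, so the frame process is stationary. Every frame contains exactly $F$ walls. Averaging over these $F$ positions therefore gives the letter process under $\Pr^0$. By the preceding subsection, the frames have the moments of an $\alpha$-frame process.

Any half-line of $\widetilde X$ determines $\Theta$. Once $\Theta$ is known, each letter is read from its own wall. The walls of frames $n<0$ lie below $L$, and those of frames $n\ge0$ lie above $0$. These frames are therefore determined by $\widetilde X_{<L}$ and $\widetilde X_{\ge-L}$, respectively. The reflection $t\mapsto-1-t$ exchanges these two half-lines. This proves (iii). ∎

## Appendix E: Proof of Proposition 5

For $\tau\ge0$, write $\gamma=\gamma_{\rm per}+\gamma_{\rm fin}$, where $\gamma_{\rm per}$ has period $L$ and $\gamma_{\rm fin}(\tau)=0$ for $\tau\ge m$. Let $X$ realize $\gamma$, and let $\mathcal I$ be the $\sigma$-field of events invariant under the $L$-step shift. The conditional means $\mu_t=\langle X_t\mid\mathcal I\rangle$ have period $L$. The mean ergodic theorem gives
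$$
\langle\mu_t\mu_{t+\tau}\rangle=\langle X_t\mu_{t+\tau}\rangle=\gamma_{\rm per}(\tau).
$$

Fix a multiple $n\ge m$ of $L$. For each conditional law of $X$ given $\mathcal I$, concatenate independent copies of $X_0\cdots X_{n-1}$ and shift the result uniformly. Each such process has a finite-state generator. Two sites at lag $\tau\le n$ share a block with probability $1-\tau/n$. Averaged over the conditional laws, the autocorrelation at every lag $\tau\ge0$ is therefore
$$
\gamma(\tau)-\frac{\tau}{n}\gamma_{\rm fin}(\tau). \tag{E1}
$$
The individual autocorrelations are $n$-periodic beyond lag $n$, so they lie in one finite-dimensional space. The mean of a bounded random vector in such a space is a convex combination of finitely many of its values. Hence a finite mixture of these generators realizes Eq. (E1).

It remains to restore the missing term. For $1\le\tau<m$, repeatedly emit $\tau$ fresh fair signs followed by their copy or their negative, and shift uniformly. This finite-state process has autocorrelation $+\tfrac12$ or $-\tfrac12$ at lag $\tau$, and zero at all other positive lags. Choose the sign of $\gamma_{\rm fin}(\tau)$ and give this process the weight
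$$
2(1-\varepsilon)\,\tau\,|\gamma_{\rm fin}(\tau)|/n .
$$
For large $n$, these weights sum to at most $\varepsilon$. Give the mixture realizing Eq. (E1) the weight $1-\varepsilon$, and give the remaining weight to a fair coin. The result is a finite-state binary HMM with autocorrelation $(1-\varepsilon)\gamma(\tau)$ at every $\tau\ne0$. Its spectrum is $(1-\varepsilon)P+\varepsilon$. ∎

## References

[1] P. M. Riechers and J. P. Crutchfield. Fraudulent white noise: Flat power spectra belie arbitrarily complex processes. arXiv:1908.11405.

[2] S. Hendricks and E. Teller. X-ray interference in partially ordered layer lattices. *J. Chem. Phys.* 10, 147 (1942).

[3] D. P. Varn, G. S. Canright, and J. P. Crutchfield. Inferring pattern and disorder in close-packed structures from X-ray diffraction studies, Part I: $\epsilon$-machine spectral reconstruction theory. arXiv:cond-mat/0302585.

[4] M. Höffe and M. Baake. Surprises in diffuse scattering. *Z. Kristallogr.* 215, 441 (2000).

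[5] M. Baake and U. Grimm. Can kinematic diffraction distinguish order from disorder? arXiv:0810.5750.

[6] B. McMillan. History of a problem. *J. Soc. Indust. Appl. Math.* 3, 119 (1955).

[7] S. Goldstein, T. Kuna, J. L. Lebowitz, and E. R. Speer. Translation invariant extensions of finite volume measures. arXiv:1508.04448.

[8] Z. Wang and M. Navascués. Two dimensional translation-invariant probability distributions: Approximations, characterizations and no-go theorems. arXiv:1703.05640.

[9] J. P. Crutchfield and D. P. Feldman. Regularities unseen, randomness observed: Levels of entropy convergence. *Chaos* 13, 25 (2003).

[10] N. F. Travers and J. P. Crutchfield. Infinite excess entropy processes with countable-state generators. arXiv:1111.3393.

[11] E. L. Post. A variant of a recursively unsolvable problem. *Bull. Amer. Math. Soc.* 52, 264 (1946).

[12] M. Sipser. *Introduction to the Theory of Computation*, 3rd ed. Cengage (2013).

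[13] M. S. Paterson. Unsolvability in $3\times3$ matrices. *Stud. Appl. Math.* 49, 105 (1970).

[14] J. Kari. A small aperiodic set of Wang tiles. *Discrete Math.* 160, 259 (1996).

[15] R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Trans. Inf. Theory* 39, 805 (1993).

[16] B. H. Marcus and P. H. Siegel. On codes with spectral nulls at rational submultiples of the symbol frequency. *IEEE Trans. Inf. Theory* 33, 557 (1987).

[17] P. Gács and J. Körner. Common information is far less than mutual information. *Probl. Control Inf. Theory* 2, 149 (1973).

[18] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Zero-knowledge from secure multiparty computation. *Proc. 39th ACM Symposium on Theory of Computing*, 21 (2007).
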